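# Approximating the Maximum Likelihood Center Under the Average-Precision (AP) Correlation Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of a consensus ranking when the price of an inversion depends on the positions of its two items in the consensus itself. The main example is the maximum likelihood center of the Average-Precision (AP) model. Finding it is NP-hard and, to our knowledge, no constant-factor approximation was known. We give a polynomial-time approximation scheme for this problem on arbitrary inputs. The scheme covers a broad class of position weights, including Vigna's hyperbolic weights.

We then show that AP lies on the boundary of what can be approximated. Suppose that an inversion between positions $i<j$ costs $i^{-a}j^{-b}$, with $a,b\ge0$, and that the input is an arbitrary matrix of pairwise preferences. Unless P = NP, an approximation scheme exists if and only if $b=0$ or $a+b\le1$. Under the Exponential Time Hypothesis, dividing the AP weights by $\log^{1.01}j$ already rules out such a scheme.

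## 1 Introduction

Fitting a distance-based model to ranking data means finding the permutation closest to the observations. For the Mallows model (1957) the distance is Kendall's tau. The resulting problem is NP-hard, but it has a polynomial-time approximation scheme, or PTAS (Kenyon-Mathieu and Schudy 2007).

Kendall's tau treats all positions alike, whereas search and recommendation are judged mostly by the top of the list. De Stefani, Epasto, Upfal, and Vandin (2016) therefore built a model on the AP statistic of Yilmaz, Aslam, and Robertson (2008). It gives $\sigma$ probability $Z_\beta^{-1}\exp(-\beta d_{AP}(\pi,\sigma))$, where
$$d_{AP}(\pi,\sigma)=\sum_{i<j}\frac{n}{2(j-1)}\,\mathbf 1[\sigma\text{ ranks }\pi_j\text{ before }\pi_i].$$
They showed that finding the most likely center of an arbitrary multiset of permutations, the AP-ML problem, is NP-hard. Their guarantees concern samples drawn from the model. This leaves open how well the model can be fitted to other data, and how strongly one can emphasize the top before approximation becomes hard.

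Our contributions are the following:

- We give a deterministic PTAS for AP-ML. Its randomized version runs in polynomial time with an exponent independent of the accuracy.
- We obtain the same guarantee for a broad class of weights, and for the generalized Mallows model with any decaying power law as its dispersion vector.
- For general pairwise data, we determine exactly which weights $i^{-a}j^{-b}$ admit a PTAS. The AP exponents $(a,b)=(0,1)$ are critical, and all the remaining cases are at least as hard to approximate as vertex cover.

The usual tools of rank aggregation do not apply directly. The weight of a pair depends on the solution, so moving one item changes the price of many other pairs. The triangle inequality also fails badly. For the two inputs $(n,1,\dots,n-1)$ and $(n-1,1,\dots,n-2,n)$, the identity has total AP distance $n$, while either input has total distance at least $\frac n2\ln n$. Choosing the best input, which is a 2-approximation in every metric, thus loses a factor $\Omega(\log n)$.

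Section 2 discusses earlier work, and Section 3 defines the problem and states the main results. Section 4 compares a given permutation with an optimal one. Section 5 presents the algorithms, Section 6 the lower bound, and Section 7 some open questions. Proofs not given in the text are in the appendices.

## 2 Related Work

The closest result is the PTAS of Kenyon-Mathieu and Schudy (2007), which is the case of constant weights. We use it as a subroutine. We also borrow two ideas from it and from Karpinski and Schudy (2011): cutting a ranking at random positions, and pricing an item by its best insertion into a reference order. Additive approximation of dense ordering problems is due to Arora, Frieze, and Kaplan (2002) and Frieze and Kannan (1999). Our displacement bounds adapt counting arguments of Diaconis and Graham (1977) and Coppersmith, Fleischer, and Rudra (2010).

Weighting an inversion by its positions in a reference ranking was studied by Shieh (1998) and Vigna (2015). Weights that depend only on the higher position define the generalized Mallows model (Fligner and Verducci 1986). For its center, Meila et al. (2007) give an exact search with factorial worst-case time. Aziz, Lederer, and Sharara (2026) study proportional representation under weights of that form.

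A separate line of work considers symmetric weighted distances. It includes constant-factor approximations (Kumar and Vassilvitskii 2010; Farnoud and Milenkovic 2014), a truncation-based scheme for top-difference distances (Aveni, Crippa, and Principi 2024), and algorithms for weights attached to items (Carmel, Das, and Nguyen 2026). None of these families contains the AP distance.

## 3 The Position-Weighted Center Problem

For $\pi\in S_n$, let $\pi_i$ be the item at position $i$ and $\pi(v)$ the position of item $v$. Let $\pi[p]$ be the set of items at positions at most $p$.

An instance has three parts:

- Prices $w(u,v)\in[0,1]$ for ranking $u$ before $v$. They satisfy $w(u,v)+w(v,u)=1$ for $u\ne v$, and $w(v,v)=0$.
- Weights $f(i,j)>0$, defined for all integers $1\le i\le j$.
- Position costs $y(v,p)\ge0$, defined for all integers $p\ge1$. They are zero except in an auxiliary construction in Appendix D.

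The goal is to minimize
$$C(\pi)=\sum_{i<j}f(i,j)\,w(\pi_i,\pi_j)+\sum_v y(v,\pi(v)).$$
We write OPT for the minimum, and $w(X,Y)$ for the sum of $w$ over $X\times Y$. The prices are rational, and $f,y$ can be evaluated in polynomial time. For irrational weights, polynomially many bits of precision suffice throughout.

**Definition 1 (Moderate instance).** *Let $\phi(p)=f(p,p)$ and $h(p)=p\,\phi(p)$. For $L\ge2$ put $\alpha=1-1/L$. An instance is $L$-moderate if:*

- **(M1)** *Whenever $\lambda\ge1$, $i'\le\lambda i$ and $j'\le\lambda j$, we have $f(i,j)\le\lambda^Lf(i',j')$ and $y(v,i)\le\lambda^Ly(v,i')$.*
- **(M2)** *$h(i)\le L\,h(j)$ for $i\le j$.*
- **(M3)** *$f(i,j)-f(i,j')\le L\,(j/i)^{\alpha}\phi(j)$ for $i\le j\le j'$.*

Taking $\lambda=1$ in (M1) shows that $f$ and $y$ are nonincreasing in the positions. Condition (M2) says that the weights decay no faster than harmonically. The following weights are moderate:

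- the AP weights $1/\max(j-1,1)$;
- Vigna's hyperbolic weights $1/i+1/j$, with ranks taken from the center;
- the logarithmic discount $1/\log(1+i)$;
- $i^{-a}j^{-b}$ for $a,b\ge0$ with $a+b\le1$.

For the first three, $L=2$ works. For the last, (M3) is trivial if $b=0$, and otherwise it holds with $L\ge1/(1-a)$.

**Theorem 1.** *For all fixed $L$ and $\varepsilon>0$, a deterministic polynomial-time algorithm finds a permutation of cost at most $(1+\varepsilon)\mathrm{OPT}$ on every $L$-moderate instance. A randomized version succeeds with high probability in time $F(L,\varepsilon)$ times a fixed polynomial in the input length, for some function $F$.*

Given a multiset $P$ of permutations, let $w(u,v)$ be the fraction of $P$ that ranks $v$ before $u$. With the AP weights, $\sum_{\sigma\in P}d_{AP}(\pi,\sigma)=\frac n2|P|\,C(\pi)$. The negative log-likelihood is $\beta$ times this sum plus $|P|\ln Z_\beta$. The last term is nonnegative and independent of $\pi$. Hence:

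**Corollary 1.** *AP-ML has a PTAS. Its output minimizes the total AP distance, and the negative log-likelihood for every $\beta>0$, within a factor $1+\varepsilon$.*

Theorem 1, together with Theorems 5 and 6 below, gives the classification.

**Theorem 2.** *Assume P $\ne$ NP and fix $a,b\ge0$. Minimizing $C$ with $f(i,j)=i^{-a}j^{-b}$ and arbitrary prices $w$ has a PTAS if and only if $b=0$ or $a+b\le1$.*

The *unweighted cost* of an order is its cost for $f\equiv1$ and $y\equiv0$. Let $\mathrm{fas}(X)$ be the least unweighted cost of an order of the set $X$. Our algorithms use two known results.

**Fact 1** (Kenyon-Mathieu and Schudy 2007). *For fixed $\delta>0$, an order of $X$ with unweighted cost at most $(1+\delta)\mathrm{fas}(X)$ can be found in deterministic polynomial time. A randomized algorithm attains this bound in expectation, in expected time $F(\delta)$ times a fixed polynomial.*

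**Fact 2** (Frieze and Kannan 1999; deterministic by Alon and Naor 2006). *Given $w:U\times U\to[0,1]$ and $\eta>0$, one can compute, in time $F(\eta)$ times a fixed polynomial, a partition $U_1,\dots,U_k$ of $U$ and numbers $\omega_{ij}\in[0,1]$, with $k$ bounded in terms of $\eta$, such that for all $X,Y\subseteq U$,*
$$\Big|w(X,Y)-\sum_{i,j}\omega_{ij}|X\cap U_i||Y\cap U_j|\Big|\le\eta|U|^2 .$$

## 4 Prefixes of an Optimal Center

In this section, Section 5.1 and Appendices A–C, the instance is $L$-moderate and $O(\cdot)$ hides factors depending only on $L$. Let $\delta$ be a power of $1/2$, sufficiently small in terms of $L$, and put $K=\delta^{-20}$. A *constant* is a quantity depending only on $L$ and $\delta$.

Let $\pi$ be an optimal permutation, and let $\rho$ be a known permutation of cost $\Gamma>0$. Let $m$ be the least power of two with $m\ge1/\delta$ and $m\,h(m)\ge K\Gamma$. By (M2), and by minimality together with $h(m)\le2h(m/2)$,
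$$p\,h(p)\ge\frac{p}{m}\cdot\frac{K\Gamma}{L}\quad\text{for }p\ge m,\qquad\quad m\,h(m)<4K\Gamma\quad\text{if }m>1/\delta. \tag{1}$$

From position $m$ on, the prefixes of $\rho$ and $\pi$ nearly agree. Put $d_p=|\rho[p]\setminus\pi[p]|$.

**Lemma 1.** *For every $p\ge m$ we have $d_p\le p/8$ and $\sum_{q<p}d_q=O(\Gamma/\phi(p))$.*

Moreover, almost all of an optimal prefix lies in a small set that we can compute.

**Lemma 2.** *Given integers $T\ge m$ and $r\ge1$, one can compute from $\rho$ and $w$ a set $U$ with $|U|=O(2^rT)$ and $|\pi[T]\setminus U|=O\big(\Gamma/(r\,h(T))\big)$.*

## 5 Approximating the Center Permutation

### 5.1 Flow-based algorithm for moderate weights

We show how to turn $\rho$ into a permutation of cost $\mathrm{OPT}+O(\delta\Gamma)$. We group positions into blocks and linearize the cost of the later blocks around $\rho$. What remains is a dense problem on the first blocks, coupled to an assignment problem on all of them.

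**Cuts.** Split each interval $[N,2N)$, for $N=m,2m,4m,\dots$, into $1/\delta$ equal windows. Number all the windows $0,1,2,\dots$ in increasing order. Let $n'$ be the least power of two with $n'\ge n$. For a shift $\xi\in\{0,\dots,n'-1\}$, the *cut* $c_t$ is the first integer of window $t$ plus the remainder of $\xi$ modulo the window's length. Then
$$2^{\delta t-1}m\le c_t\le2^{\delta t+1}m,\qquad c_{t+1}\le(1+2\delta)c_t. \tag{2}$$

**Labels.** Let $\gamma\le\delta/K$ be a constant power of $1/2$, to be fixed in Theorem 4. The *labels* are:

- the positive integers up to $\gamma m$;
- the positive multiples of $\max(1,\gamma^2m)$ below $c_0$;
- the cuts.

Let $\bar p$ be the least label that is at least $p$, so that $p\le\bar p\le(1+2\delta)p$. A *labeling* is a map $x(v)=\overline{\sigma(v)}$ for some $\sigma\in S_n$. In a labeling, at most $p$ items have label at most $p$. Let $x_0$ and $x^*$ be the labelings of $\rho$ and $\pi$. Define
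$$G(x)=\sum_vy(v,x(v))+\sum_{x(u)<x(v)}f(x(u),x(v))\,w(u,v)+\sum_{t\ge1}\phi(c_t)\,\mathrm{fas}(x^{-1}(c_t)).$$
By monotonicity, $G(x^*)\le\mathrm{OPT}$.

Conversely, given $x$, sort the items by label and order each set $x^{-1}(c_t)$, $t\ge1$, using Fact 1. The resulting permutation $\sigma$ has labeling $x$, and
$$C(\sigma)\le(1+O(\delta))\,G(x)+O(\delta\Gamma). \tag{3}$$
Indeed, (M1) and Fact 1 account for every term except the pairs that share a label at most $c_0$. Such pairs exist only if $\gamma^2m>1$. There are then at most $2\gamma^2m^2$ of them, each of weight at most $\phi(\gamma m)\le Lh(m)/(\gamma m)$. By (1) they cost $O(\gamma K\Gamma)=O(\delta\Gamma)$.

**Distance from $\rho$.** An item $v$ *crosses* $c_t$ if exactly one of $x(v),x_0(v)$ is at most $c_t$. Let $e_t(x)$ be the number of such items, and put
$$D(x)=\sum_{t\ge0}\frac{h(c_t)}{(t+1)^2}\,e_t(x).$$
We have $e_t(x^*)=2d_{c_t}$, which is zero if window $t$ starts at or beyond $n$. In every other window, a uniform shift makes $c_t$ uniform. If that window lies in $[N,2N)$, Lemma 1 with $p=2N$ gives $\mathbb E[h(c_t)d_{c_t}]=O(\Gamma/\delta)$. Therefore some shift satisfies
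$$D(x^*)=O(\Gamma/\delta). \tag{4}$$

**Linearization.** Let $T=c_{t_0}$, for a constant $t_0\ge1$ to be fixed in Theorem 3. For $p\le T$ put $\theta(p)=f(p,\max(T,\bar n))$. For labels $p,q\le\bar n$ define
$$f^{o}(p,q)=\begin{cases}f(p,q)-\theta(p)&\text{if }p\le T<q,\\ f(p,q)&\text{if }T<p<q,\\0&\text{otherwise.}\end{cases}$$
Thus $0\le f^o\le f$ for $p<q$. Let $\Psi(x,x')=\sum_{u,v}f^o(x(u),x'(v))\,w(u,v)$. Write the middle sum of $G(x)$ as $H(x)+\Psi(x,x)$, so that $H\ge0$.

For an order $\tau$ of a set $Y$ and any item $v$, the *insertion cost* is
$$\iota(v,\tau)=\min_{Z\text{ a prefix of }\tau}\big(w(Z,v)+w(v,Y\setminus Z)\big).$$
Let $X_t=x_0^{-1}(c_t)$, and let $\tau_t$ be its order in $\rho$. Let $F_t$ be the unweighted cost of $\tau_t$, and note that $\sum_t\phi(c_t)F_t\le\Gamma$. The linearized cost is
$$\begin{aligned}\tilde G(x)={}&\sum_vy(v,x(v))+H(x)+\Psi(x,x_0)+\Psi(x_0,x)-\Psi(x_0,x_0)\\&+\sum_{t\ge1}\phi(c_t)\Big(\mathrm{fas}(X_t)+\sum_{v:\,x(v)=c_t}\iota(v,\tau_t)-\sum_{v\in X_t}\iota(v,\tau_t)\Big).\end{aligned}$$
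We have $\Psi(x_0,x_0)\le\Gamma$. Inserting each item at its own place shows that $\sum_{v\in X_t}\iota(v,\tau_t)\le2F_t$. Hence every labeling satisfies
$$\tilde G(x)\ge-3\Gamma. \tag{5}$$

**Theorem 3.** *There is a constant $t_0$, independent of $\gamma$, such that $|G(x)-\tilde G(x)|=O(\delta\Gamma)$ for every labeling with $D(x)\le\delta^{-3}\Gamma$.*

A penalty keeps the solution in the region where Theorem 3 applies. Put $J=\tilde G+\delta^2D$.

**Theorem 4.** *For a sufficiently small constant $\gamma$, one can compute a labeling $\hat x$ with $J(\hat x)\le J(x^*)+O(\delta\Gamma)$. The algorithm is deterministic and its running time is a constant times a fixed polynomial.*

*Proof of Theorem 1.* For every shift, compute $\hat x$ and convert it to a permutation as in (3). Let $\sigma$ be the cheapest result.

Consider a shift satisfying (4). Theorem 3 applies to $x^*$, so $J(\hat x)\le\mathrm{OPT}+O(\delta\Gamma)$. By (5), $\delta^2D(\hat x)=O(\Gamma)$, so Theorem 3 also applies to $\hat x$. Thus $G(\hat x)\le\mathrm{OPT}+O(\delta\Gamma)$. For $\delta$ small in terms of $L$ and $\varepsilon\le1$, (3) gives
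$$C(\sigma)\le\mathrm{OPT}+\varepsilon\Gamma/4.$$

Start from any $\rho$, and stop at once if a permutation of cost zero appears. While $C(\sigma)\le\Gamma/2$, replace $\rho$ by $\sigma$ and repeat. Nonzero costs lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, so there are polynomially many rounds. In the last round $\Gamma<2C(\sigma)$. Therefore $C(\sigma)\le\mathrm{OPT}/(1-\varepsilon/2)\le(1+\varepsilon)\mathrm{OPT}$.

Only the calls to Fact 1 have an exponent that depends on $\delta$. In the randomized version, run each call logarithmically many times with accuracy $\delta/2$ and keep the best order. By Markov's inequality, all calls then succeed with high probability. ∎

### 5.2 Rank-based algorithm for $f(i,j)=i^{-a}$ with $a>1$

These generalized Mallows weights violate (M2). However, an optimal center is sorted by average rank up to a constant factor, which lets us split the instance into moderate ones. The splitting follows the shifted grouping of scores used by Mathieu and Mauras (2020) for top-lists.

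**Theorem 5.** *For every fixed $a>1$, minimizing $C$ with $f(i,j)=i^{-a}$ has a PTAS.*

## 6 Hardness for Steeper Weights

An item at position $j$ pays at most $\sum_{i<j}f(i,j)$ against the items above it. For AP this sum equals $1$ at every depth. If it tends to zero, then sending an item to the bottom becomes as cheap as deleting it, and we can encode a vertex deletion problem.

**Theorem 6.** *(a) Let $f$ satisfy (M1), and suppose $\sum_{i<j}f(i,j)=O(j^{-c})$ for some $c>0$. A polynomial-time $\kappa$-approximation for $C$, even for prices in $\{0,1\}$ only, yields a polynomial-time $(\kappa+\varepsilon)$-approximation for vertex cover for every $\varepsilon>0$.*

*(b) Under the Exponential Time Hypothesis, there is no PTAS for $f(i,j)=1/(j\log^c(j+1))$ with $c>1$.*

Part (a) applies to $i^{-a}j^{-b}$ whenever $b>0$ and $a+b>1$. Approximating vertex cover within any factor below $1.36$ is NP-hard (Dinur and Safra 2005), which completes the proof of Theorem 2. A recent preprint extends this to every factor below two (OpenAI 2026), and part (a) transfers that bound as well.

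## 7 Conclusion

The center of the AP model can be fitted to arbitrary data, to any fixed accuracy, in polynomial time. For general pairwise data, AP is on the boundary of the power weights with this property.

The algorithms apply in particular to multisets of permutations. The lower bound uses tournaments, which need not be averages of permutations. We leave open whether steeper weights admit a PTAS on such averages. Our dependence on $\varepsilon$ is also very large, and a practical scheme remains to be found.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The *depth* of $v$ is $\max(\rho(v),\pi(v))$. A pair is *discordant* if $\rho$ and $\pi$ order it differently. Since $w(u,v)+w(v,u)=1$, a discordant pair with both depths at most $q$ contributes at least $\phi(q)$ to $C(\rho)+C(\pi)\le2\Gamma$.

We prove $d_p\le p/8$ by downward induction, noting that $d_p=0$ for $p\ge n$. Let $A$ be the set of items of $\rho[p]\cup\pi[p]$ with depth greater than $4p$. Let $Y$ be the set of its remaining items.

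Take $v\in A$ of depth $q$. By symmetry assume $\pi(v)=q$ and $\rho(v)\le p$. By induction, $(\pi[q]\cap\rho[q])\setminus\rho[p]$ has at least $7q/8-p\ge q/2$ items. All of them are discordant with $v$ and have depth at most $q$. These pairs contribute at least $h(q)/2\ge h(p)/(2L)$. As $v$ ranges over $A$, each pair is counted at most twice. So
$$|A|\le8L\Gamma/h(p).$$

The number $I$ of discordant pairs inside $Y$ is at most $2\Gamma/\phi(4p)=O(\Gamma/\phi(p))$. Every pair in $(\rho[p]\setminus\pi[p])\times(\pi[p]\setminus\rho[p])$ is discordant. By (1),
$$d_p\le|A|+\sqrt I=O(p/K+p/\sqrt K),$$
which is at most $p/8$ for small $\delta$.

For the second claim, fix any $p\ge m$ and keep this notation. Let $\Delta(v)=|\min(\rho(v),p)-\min(\pi(v),p)|$, so that $2\sum_{q<p}d_q=\sum_v\Delta(v)$. We have $\Delta\le p$ on $A$, and $\Delta=0$ outside $A\cup Y$.

Take $v\in Y$ with, say, $\rho(v)<k:=\min(\pi(v),p)$. At least $k-\rho(v)=\Delta(v)$ items of $\pi[k-1]$ follow $v$ in $\rho$. They are discordant with $v$, and all but at most $|A|$ of them lie in $Y$. Since $|Y|\le2p$,
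$$\sum_v\Delta(v)\le3p|A|+2I=O(\Gamma/\phi(p)).\qquad∎$$

*Proof of Lemma 2.* Let $U$ consist of $\rho[2^{r+4}T]$ and all further items $v$ with
$$w(\rho[\rho(v)],v)>2^{-r-2}\rho(v).$$
In $\rho$, each further item pays at least $2^{-r-2}h(T)/L$ against its predecessors. By (1) there are $O(2^rT)$ of them.

Let $v\in\pi[T]\setminus U$, and let $N$ be one of the $r$ largest powers of two below $\rho(v)$. Then $N\ge2^{-r}\rho(v)>16T$. The set $Z=\rho[N]\setminus\rho[N/2]$ has $N/2$ items. Since $v\notin U$, we have $w(Z,v)\le N/4$, and so $w(v,Z)\ge N/4$.

At most $N/8$ items of $Z$ lie outside $\pi[N]$, by Lemma 1, and at most $N/16$ lie in $\pi[T]$. The others follow $v$ in $\pi$, at positions at most $N$. Their pairs with $v$ cost at least $N\phi(N)/16\ge h(T)/(16L)$.

These pairs are distinct for different choices of $(v,N)$. Hence $|\pi[T]\setminus U|\cdot r\,h(T)/(16L)\le\Gamma$. ∎

## B Proof of Theorem 3

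We first show that fas is almost linear near an almost acyclic set.

**Lemma 3.** *Let $|X|,|X'|\le N$ and $k=|X\triangle X'|$. Let $\tau$ be an order of $X$ with unweighted cost at most $F$. Then*
$$\Big|\mathrm{fas}(X')-\mathrm{fas}(X)-\sum_{v\in X'}\iota(v,\tau)+\sum_{v\in X}\iota(v,\tau)\Big|=O\big(k\sqrt{F+kN}\big).$$

*Proof.* Put $F'=F+kN$. Every subset of $X$ or of $X'$ has fas at most $F'$. We use two observations.

1. Deleting one item from an order changes any insertion cost by at most $1$.
2. Suppose two orders of the same set have unweighted costs at most $F'$. If a prefix of one has $d$ items missing from the equally long prefix of the other, then the orders disagree on at least $d^2$ pairs, so $d^2\le2F'$. Insertion costs into the two orders therefore differ by at most $2\sqrt{2F'}$.

Build both $X$ and $X'$ from $X\cap X'$ by adding one item at a time, in $k$ steps altogether. Consider a step from $Y$ to $Y\cup\{v\}$. Let $\tau'$ be the restriction to $Y$ of an optimal order of $Y\cup\{v\}$, and let $\tau''$ be an optimal order of $Y$. Then
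$$\iota(v,\tau')\le\mathrm{fas}(Y\cup\{v\})-\mathrm{fas}(Y)\le\iota(v,\tau'').$$
Restrict $\tau,\tau',\tau''$ to $X\cap X'$ and apply the two observations. Both bounds are within $2k+2\sqrt{2F'}$ of $\iota(v,\tau)$. This is $O(\sqrt{F'})$ because $k\le2N$. Summing over the steps proves the lemma. ∎

*Proof of Theorem 3.* Put $B=\delta^{-3}\Gamma$ and $e_t=e_t(x)$, so that $e_t\le(t+1)^2B/h(c_t)$. For $t\ge1$, using $h(c_t)\le2h(c_{t-1})$,
$$k_t:=|x^{-1}(c_t)\triangle X_t|\le e_{t-1}+e_t=O(t^2B/h(c_t)).$$

*Errors inside blocks.* Apply Lemma 3 with $N=c_t$ and $F=F_t\le c_tB/h(c_t)$. After multiplication by $\phi(c_t)$, the error for block $t$ is $O\big(t^3B^{3/2}/\sqrt{c_th(c_t)}\big)$. By (1) and (2), these errors sum to
$$O\Big(\frac{B^{3/2}}{\sqrt{K\Gamma}}\sum_{t\ge1}t^32^{-\delta t/2}\Big)=O(\delta^{-9/2+10-4}\,\Gamma)=O(\delta\Gamma).$$

*Errors between blocks.* It remains to bound
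$$E=\Psi(x,x)-\Psi(x,x_0)-\Psi(x_0,x)+\Psi(x_0,x_0).$$
Call $v$ *moved* if $x(v)\ne x_0(v)$. The term of $(u,v)$ in $E$ vanishes unless both items are moved. In that case let $q<q'$ be the two labels of $v$. The term is at most, in absolute value, the sum of $|f^o(p,q)-f^o(p,q')|$ over the two labels $p$ of $u$.

This difference is zero if $q'\le\max(p,T)$. Otherwise $\max(p,q,T)$ is a cut $c_t$ with $t\ge t_0$, and $v$ crosses it. There are three cases:

- If $p,q\le T$, the difference is $f(p,q')-\theta(p)\le f(p,T)-\theta(p)$.
- If $p>T$ and $p\ge q$, it is $f(p,q')\le\phi(p)$.
- If $q>T$ and $q>p$, it is $f(p,q)-f(p,q')$.

By (M3), in every case it is at most $L(c_t/p)^\alpha\phi(c_t)$.

Let $\mathcal P_t$ be the multiset of those old and new labels of moved items that are at most $c_t$. We have shown that
$$|E|\le\sum_{t\ge t_0}e_t\sum_{p\in\mathcal P_t}L(c_t/p)^\alpha\phi(c_t).$$
Since $B/h(m)\le m$, we have $|\mathcal P_t|\le2c_0+\sum_{s=1}^tk_s=O(t^3m)$. The $i$-th smallest element of $\mathcal P_t$ is at least $i/2$. The inner sum is therefore $O\big(h(c_t)(t^3m/c_t)^{1/L}\big)$, and
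$$|E|=O\Big(B\sum_{t\ge t_0}t^2\,(t^32^{-\delta t})^{1/L}\Big).$$
The series converges. Choose $t_0$ so that this tail is at most $\delta^4$. ∎

## C Proof of Theorem 4

For $p,q\le T$ put $g(p,q)=f(p,q)-\theta(p)$ if $p<q$, and $g(p,q)=-\theta(p)$ otherwise. By the definition of $H$,
$$H(x)=\sum_{u:\,x(u)\le T}\theta(x(u))\,w(u,[n])+Q(x),\qquad Q(x)=\sum_{x(u),\,x(v)\le T}g(x(u),x(v))\,w(u,v).$$
Thus $J(x)$ is the sum of $Q(x)$, computable terms that each depend on the label of one item, and a term independent of $x$. We never need to compute that last term.

By (M2) and (M3), together with $\theta(p)\le\phi(p)$ in the case $p\ge q$,
$$|g(p,q)|\le L^2h(T)\min(p,q)^{-\alpha}\max(p,q)^{\alpha-1}. \tag{6}$$
By (1) and (2),
$$T\,h(T)\le(T/m)^2\,m\,h(m)\le4^{\delta t_0+2}K\Gamma\qquad\text{if }m>1/\delta. \tag{7}$$

*Removing the smallest labels.* An item's label is at least its position, and the right side of (6) is nonincreasing in $p$ and $q$. So the terms of $Q$ that involve a label at most $\gamma m$ have total absolute value
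$$O\Big(h(T)\sum_{i\le\gamma m}i^{-\alpha}\sum_{j\le T}j^{\alpha-1}\Big)=O(\gamma^{1/L}\,T\,h(T)).$$
If $m=1/\delta$ there are no such terms. Otherwise, by (7), a small constant $\gamma$ makes the total at most $\delta\Gamma$. Fix such a $\gamma$.

Call the labels in $(\gamma m,T]$ *active*. There are at most $A=2\gamma^{-2}+t_0+1$ of them. On active labels, $|g|\le M:=L^2h(T)/(\gamma m)$.

*Restricting the items.* Take $U$ from Lemma 2. Let $Q_U(x)$ be the part of $Q(x)$ in which both items lie in $U$ and have active labels. Let $\nu(x)$ be the number of items outside $U$ with active labels, and put
$$Q'(x)=Q_U(x)+2TM\nu(x).$$
At most $T$ items have active labels, so every labeling satisfies
$$Q(x)-\delta\Gamma\le Q'(x)\le Q(x)+\delta\Gamma+4TM\nu(x).$$
The ratio $TM/h(T)$ is bounded by a constant, and $\nu(x^*)\le|\pi[T]\setminus U|$. By Lemma 2, a large constant $r$ gives $4TM\nu(x^*)\le\delta\Gamma$.

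Let $J'=J-Q+Q'$. Then $J\le J'+\delta\Gamma$ everywhere, and $J'(x^*)\le J(x^*)+2\delta\Gamma$. It suffices to minimize $J'$ within $\delta\Gamma$. Apart from $Q_U$, each term of $J'$ depends on at most one item.

*Classes of labelings.* We divide the labelings into a bounded number of classes, on each of which $Q_U$ varies by at most $\delta\Gamma$.

Suppose $m>1/\delta$, and apply Fact 2 to $U$. The class of $x$ records each count $|U_i\cap x^{-1}(p)|$, for $p$ active, rounded down to a multiple of $\eta|U|/k$. For active $p,q$, the quantity $w(U\cap x^{-1}(p),U\cap x^{-1}(q))$ varies by at most $4\eta|U|^2$ within a class. So $Q_U$ varies by at most $4\eta A^2M|U|^2$. By Lemma 2 and (7), $M|U|^2$ is at most a constant times $\Gamma$. A small constant $\eta$ therefore suffices.

If $m=1/\delta$, then $|U|$ is bounded by a constant. Take singletons as the parts $U_i$ and record the counts exactly.

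*Optimizing within a class.* Minimizing the one-item terms over a class is a minimum-cost flow problem. Each item supplies one unit, and label $p$ demands $|\{i\le n:\bar i=p\}|$ units. An item of $U_i$ reaches an active label $p$ through an intermediate node $(i,p)$. The arc from this node to $p$ has the integer lower and upper bounds prescribed by the class. All other item–label pairs are joined directly. The one-item costs are placed on the arcs leaving the items.

Integral flows correspond exactly to the labelings of the class. Solve the flow problem for each nonempty class, and return the solution with the least $J'$. ∎

## D Proof of Theorem 5

Here $\theta(p)=p^{-a}$, $O(\cdot)$ hides factors depending only on $a$, and $\varepsilon\le1/4$. The *score* of $v$ is $s(v)=1+w(v,[n])$. If $w$ comes from permutations, this is the average rank of $v$.

For a permutation $\sigma$ put $V_p=w(\sigma_p,[n]\setminus\sigma[p])$ and $A_p=w(\sigma[p],\sigma_p)$. Then $s(\sigma_p)=p+V_p-A_p$. In particular $s(\sigma_p)-p\le V_p\le s(\sigma_p)$, and
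$$C(\sigma)=\sum_p\theta(p)V_p=\sum_p\theta(p)\big(s(\sigma_p)-p\big)+\sum_p\theta(p)A_p. \tag{8}$$

**Lemma 4.** *There is $\Lambda\ge2$, depending only on $a$, such that every optimal $\pi$ satisfies $\pi(v)\le\Lambda s(v)$ for all $v$, and $s(u)\le\Lambda s(v)$ whenever $u$ precedes $v$.*

*Proof.* Let $j=\pi(v)\ge2$, and move $v$ up to position $i=\lceil j/2\rceil$. Pairs without $v$ gain no weight, and the pairs of $v$ with $\pi[i-1]$ are unchanged. The other pairs of $v$ cost at least $\theta(j)(j-i-s(v))$ before the move, and at most $2^a\theta(j)s(v)$ after it. Optimality gives $j/3\le j-i\le(1+2^a)s(v)$.

Next let $u=\pi_i$ and $v=\pi_j$ for any $i<j$. Put $z=\theta(i)-\theta(j)$, and swap $u$ and $v$. The first sum on the right of (8) decreases by $z(s(u)-s(v))$. In the second sum, pairs with $\pi[i-1]$ add at most $iz$. Pairs within positions $i,\dots,j$ add at most
$$2\sum_{i<k\le j}\theta(k)\le\frac{2(i^{1-a}-j^{1-a})}{a-1}\le\frac{2iz}{a-1}.$$
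Nothing else changes. Optimality gives $s(u)-s(v)\le(1+\frac2{a-1})i$, and $i<j=O(s(v))$. ∎

*Splitting by score.* Consider the thresholds $X=\Lambda^{3k}$, $k\ge1$. For a given $X$, call $v$ *low* if $s(v)<X$ and *high* otherwise. Let $I_X$ be the interval of positions of $\pi$ from the first high item to the last low item. It is empty if no high item precedes a low one.

By Lemma 4, the items in $I_X$ have scores in $[X/\Lambda,\Lambda X]$ and positions at most $\Lambda X$. In particular, the intervals of different thresholds are disjoint.

Reorder $I_X$ so that its low items come first, preserving the order within each kind. Only the terms $\theta(p)V_p$ with $p\in I_X$ change.

- For $p\le X/(2\Lambda)$, the old value of $V_p$ is at least $X/(2\Lambda)$ and the new value is at most $\Lambda X$.
- The other positions have weight $O(\theta(X))$. Moreover, $\sum_{p\in I_X}V_p$ grows by at most the number of reversed pairs.

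To count the reversed pairs, put $\Delta_p=|s(\pi_p)-p|\le V_p+A_p$, computed in $\pi$. A reversed pair at positions $p<q$ has $s(\pi_p)>s(\pi_q)$, and so $q-p<\Delta_p+\Delta_q$. Charge it to the endpoint with larger $\Delta$. This bounds the number of such pairs by $4\sum_{p\in I_X}\Delta_p\le8\sum_{p\le\Lambda X}V_p$. The cost therefore grows by at most
$$O\Big(\sum_{p\in I_X}\theta(p)V_p+\theta(X)\sum_{p\le\Lambda X}V_p\Big).$$

Since $\sum_{X\ge p/\Lambda}\theta(X)=O(\theta(p))$, these bounds sum to $O(\mathrm{OPT})$ over all thresholds. Put $r=\lceil1/\varepsilon\rceil$. For some residue of $k$ modulo $r$, enforcing all thresholds with that residue adds only $O(\varepsilon\,\mathrm{OPT})$. We try every residue. Its thresholds split the items into consecutive groups, which can be ordered independently.

*Ordering a group.* A group $W$ has scores in $[X,RX)$ for some $X\ge1$, where $R=\Lambda^{3r}$. Any $N$ items have average score at least $(N+1)/2$. So the positions $o+1,\dots,o+|W|$ of the group are at most $2RX$. Let $Z$ be the union of the later groups. We must minimize $C_W=\sum_p\theta(p)V_p$, where $p$ ranges over these positions.

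Put $\bar\theta(p)=\theta(\min(\max(p,\varepsilon X),2RX))$, and define an instance on $W$ by
$$f(i,j)=\bar\theta(o+i),\qquad y(v,i)=\bar\theta(o+i)\,w(v,Z).$$
Condition (M1) holds with exponent $a$. Condition (M2) holds because $\bar\theta$ varies by a factor at most $(2R/\varepsilon)^a$, and (M3) is trivial. So the instance is $L$-moderate, with $L$ depending only on $a$ and $\varepsilon$. If $o+1\ge\varepsilon X$, its objective equals $C_W$, and Theorem 1 applies.

Otherwise, add $s(v)\max(\theta(o+i),\theta(\varepsilon X))$ to $y(v,i)$. This preserves (M1). The objective becomes
$$C'=\sum_p\bar\theta(p)V_p+\sum_p\big(\theta(p)-\bar\theta(p)\big)s(\sigma_p)+E,\qquad E=\theta(\varepsilon X)\sum_{v\in W}s(v).$$
Wherever $\theta(p)\ne\bar\theta(p)$ we have $p<\varepsilon X$, and hence $(1-\varepsilon)s(\sigma_p)\le V_p\le s(\sigma_p)$. Therefore
$$C_W\le C'-E\le C_W/(1-\varepsilon).$$

At least $\min(|W|,X/4)\ge|W|/(8R)$ positions of the group are at most $X/2$. Each of them costs at least $\theta(X)X/2$ in every order. It follows that $E\le16R^2\varepsilon^{-a}\min C_W$. Applying Theorem 1 to $C'$ with accuracy $\varepsilon^{a+1}/(16R^2)$ thus minimizes $C_W$ within a factor $1+O(\varepsilon)$.

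Concatenating the groups and keeping the best residue gives cost $(1+O(\varepsilon))\mathrm{OPT}$. ∎

## E Proof of Theorem 6

We embed the standard reduction from vertex cover to feedback vertex set in tournaments (Speckenmeyer 1989) in a long ranking.

Given a graph on $[\nu]$ and $\varepsilon\in(0,1)$, put $k=2\nu$, $z=\lceil k/\varepsilon\rceil$ and
$$\Phi(j)=\sum_{z+k<i<j}f(i,j).$$
Let $n$ be the least integer greater than $4z$ with $\Phi(n)\le\phi(4z)$. Then $\Phi(j)\ge\Phi(n)$ for $4z<j\le n$.

Arrange $n$ items in a base order. First come $z$ *top fillers*, then the *core* $u_1,u_1',\dots,u_\nu,u'_\nu$, and then *bottom fillers*. Every item beats all later ones, except that $u_j$ beats $u_i$ for each edge $\{i,j\}$ with $i<j$. Set $w(u,v)=1$ if $v$ beats $u$, and $w(u,v)=0$ otherwise.

*From a permutation to a cover.* Given $\sigma$, mark each core item at a position $j>4z$. At most $z+k$ of its predecessors are not bottom fillers. By monotonicity of $f$, it pays at least $\Phi(j)\ge\Phi(n)$ against bottom fillers.

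Also mark one item of each pair of core items in $\sigma[4z]$ that has nonzero cost. Such a pair costs at least $\phi(4z)\ge\Phi(n)$.

In total at most $C(\sigma)/\Phi(n)$ items are marked, and the unmarked core is acyclic. Each edge $\{i,j\}$ with $i<j$ gives a directed triangle $u_i,u'_i,u_j$. So the indices of the marked items form a vertex cover of size at most $C(\sigma)/\Phi(n)$.

*From a cover to a permutation.* Start from the base order, and move $u_i$ to the end for each $i$ in a minimum cover. A pair has nonzero cost only if its later item was moved. A moved item has a position $j>n-k$, so $n\le(1+\varepsilon)j$. By (M1), it pays at most
$$\sum_{z<i<j}f(i,j)\le(1+\varepsilon)^L\big(k\,f(z,n)+\Phi(n)\big).$$
Moreover, $\Phi(n)\ge z\,f(3z,n)\ge3^{-L}z\,f(z,n)$. Hence $\mathrm{OPT}/\Phi(n)$ is at most $(1+\varepsilon)^L(1+3^L\varepsilon)$ times the size of a minimum cover. The reduction therefore preserves approximation ratios up to a factor that tends to $1$ as $\varepsilon\to0$.

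*Size of the instance.* In case (a), $\Phi(j)=O(j^{-c})$ and $\phi(4z)\ge(4z)^{-L}\phi(1)$. So $n$ is polynomial in $\nu$, which proves (a).

In case (b), (M1) holds with $L=1+c$, and $\Phi(j)\le\log^{-c}(j+1)$. So for fixed $\varepsilon$ we have $\log n=O(\nu^{1/c}\log\nu)$. A PTAS would approximate vertex cover within any fixed factor greater than $1$ in time $2^{O(\nu^{1/c}\log\nu)}$.

The PCP theorem of Dinur (2007), followed by the usual reduction with one triangle per clause, maps 3-SAT with $N$ clauses to vertex cover with a constant gap on $N\,\mathrm{polylog}\,N$ vertices. Since $c>1$, we could then decide 3-SAT in time $2^{o(N)}$. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), this contradicts the Exponential Time Hypothesis. ∎
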